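# Sharp Rates for Private Quantile Estimation at Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close an $\epsilon$-differentially private estimator can come to a quantile that lies inside an atom. For an atom of mass $w$ and $n$ samples, the answer is $e^{-(1+o(1))\epsilon wn}$. One mechanism attains this rate at all such quantiles at once, needs no smoothing parameter, and is asymptotically efficient where the distribution has a positive density. In contrast, for $m$ quantiles, jittered JointExp and the smoothed inverse sensitivity mechanism have exponent at most $\epsilon/(2m+2)$, however they are tuned. We then determine the price of locating many atoms together. The shortest private set covering every value repeated $N$ times has a length $\Theta$ given by
$$\sqrt{\log(1/\Theta)}=\Big(\sqrt{\epsilon N}-\sqrt{\log(n/N)}\Big)_++O\Big(\sqrt{\log(2+\epsilon N)}\Big).$$
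As a by-product, we obtain the exact leading constant of the minimax $\ell_\infty$ error of private histograms.

## 1 Introduction

Differential privacy (DP) [6] limits what a published statistic can reveal about any one record. Quantiles are among the statistics most often released under this constraint. The underlying data frequently contain heavily repeated values, such as zero incomes, capped amounts or default settings.

The JointExp algorithm of Gillenwater, Joseph and Kulesza [9] estimates $m$ quantiles with a single exponential mechanism. Lalanne, Gastaud, Grislain, Garivier and Gribonval [15] related it to the inverse sensitivity mechanism of Asi and Duchi [1] and showed that it is inconsistent at isolated atoms. They considered two repairs. The first smooths the utility with a max kernel, and they left its implementation open. The second, HSJointExp, jitters the data. For the median of constant data, their tuning of the jitter gives an error of $e^{-\epsilon n/48}$. Atoms therefore allow exponentially small errors.

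Other mechanisms also give exponential rates. On a grid of $D$ points, the known rank errors are $O(\log^2 m\,\log(mD)/\epsilon)$ [12], $O((\log D+\log^2n)/\epsilon)$ [8], and $O((\log D+\log^2m)/\epsilon)$ for well separated orders [11]. With a suitably tuned grid, these bounds give an exponent proportional to the distance from the order $p$ to the nearer end of the jump of the distribution function. That distance may be far smaller than the mass of the atom. The closest result that we know is PrivTree [19], a spatial decomposition that lowers each count in proportion to its depth. With its published calibration, converted to substitutions by group privacy, it isolates $N$ equal records in a cell of length about $e^{-\epsilon N/4}$ at best.

These works leave a natural question unasked. *How much precision does each copy of an atom buy, and do several atoms compete for it?*

### 1.1 Contributions and organization of the paper

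Section 2 fixes the notation and shows that the error exponent at an atom of mass $w$ cannot exceed $\epsilon w$. Section 3 bounds the exponents of the two repairs of [15]. On constant data their best exponents are equal, and both miss the optimum by a factor of at least $2(m+1)$.

Section 4 gives a mechanism that attains $\epsilon w$ at all atoms simultaneously. Its guarantee also covers narrow peaks without ties.

Section 5 contains our main result, the square-root law of the abstract. It gives the second-order term for many quantiles. It also gives the sharp constant for histograms, where to our knowledge only the order of the optimal error was known [2, 13]. The longer proofs are in Appendix A.

## 2 Background

A dataset $\mathbf X$ is a multiset of $n$ records in $[0,1]$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. We write $h_{\mathbf X}(x)$ for the multiplicity of $x$, $h_{\mathbf X}(I)$ for the number of records in a set $I$, and $|I|$ for the Lebesgue measure of $I$. For i.i.d. records, $F$ is the distribution function and $F^{-1}$ the quantile function. The letter $C$ denotes constants, which are absolute unless stated otherwise.

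### 2.1 Differential privacy

Let $d(\mathbf X,\mathbf Y)$ be the least number of substitutions that turn $\mathbf X$ into $\mathbf Y$. A mechanism $\mathcal A$ is $\epsilon$-DP if, for all datasets and events,
$$\mathbb P(\mathcal A(\mathbf X)\in E)\le e^{\epsilon d(\mathbf X,\mathbf Y)}\,\mathbb P(\mathcal A(\mathbf Y)\in E).\tag{2.1}$$
It suffices to check this for *neighbors*, which are datasets at distance one. Budgets add up under adaptive composition.

### 2.2 Jittering and smoothing

Fix $0=p_0<p_1<\dots<p_m<p_{m+1}=1$, and take $n$ large enough that the ranks $\lceil np_i\rceil$ are distinct. Let $O$ be the set of nondecreasing vectors in $[0,1]^m$, with the convention $q_0=0$ and $q_{m+1}=1$. Let $\mathcal Q(\mathbf X)=(X_{(\lceil np_i\rceil)})_{1\le i\le m}$. The two utilities studied in [15] are
$$u_{\rm JE}(\mathbf X,\mathbf q)=-\frac12\sum_{i=1}^{m+1}|\delta_i|,\qquad \delta_i=n(p_i-p_{i-1})-h_{\mathbf X}((q_{i-1},q_i]),$$
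$$u^\rho_{\rm IS}(\mathbf X,\mathbf q)=-\min\{d(\mathbf X,\mathbf Y):\|\mathcal Q(\mathbf Y)-\mathbf q\|_2\le\rho\}.$$
A utility $u$ defines a mechanism with density proportional to $e^{\epsilon u/2}$ on $O$. *Smoothed IS* uses $u^\rho_{\rm IS}$. *HSJointExp* adds i.i.d. noise to the records, projects them onto $[0,1]$ or a larger interval, and uses $u_{\rm JE}$ on that interval.

### 2.3 Error exponents

Fix $\epsilon$ and the distribution. A sequence of estimators *reaches* $c$ if its sup-norm error is at most $e^{-cn}$ with probability tending to one. Its *exponent* is the supremum of the $c\ge0$ that it reaches, or zero if there is none. The packing argument of [3, 10] gives a ceiling.

**Proposition 1.** *Let $T_n$ be real-valued $\epsilon$-DP estimators, $P_0$ a distribution on $[0,1]$, and $w\in(0,1]$. For Lebesgue-almost every $x\in[0,1]$, under i.i.d. sampling from $(1-w)P_0+w\delta_x$,*
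$$\mathbb P(|T_n-x|\le e^{-cn})\to0\qquad\text{for every }c>\epsilon w.$$

*Proof.* Choose $w'>w$ with $\epsilon w'<c$. Form $\mathbf Y$ by moving to $0$ the records drawn from $\delta_x$. The law of $\mathbf Y$ does not depend on $x$. By Hoeffding's inequality and (2.1), the probability in question is at most
$$e^{-2n(w'-w)^2}+e^{\epsilon w'n}\,\mathbb P(|T_n(\mathbf Y)-x|\le e^{-cn}).$$
The integral of the last probability over $x$ is at most $2e^{-cn}$. The integrated bound is therefore summable in $n$, so the bound tends to zero for almost every $x$. It remains to let $c$ range over the rationals. ∎

## 3 Jittering meets smoothing

Jittering was proposed in [15] as a proxy for smoothing. Our first result shows that the two share the same limitation. Define
$$\Gamma(\mathbf p)=\min_{1\le i\le m}\min\Big\{\frac{p_i}{i},\frac{1-p_i}{m+1-i}\Big\}\le\frac1{m+1}.$$

**Proposition 2.**

1. *Suppose that the $m$ target quantiles lie in $(0,1)$. Then HSJointExp, with any sequence of noise laws, and smoothed IS, with any sequence of radii, have exponent at most $\epsilon\Gamma(\mathbf p)/2$.*
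2. *Suppose that the distribution is $\delta_x$ with $x\in(0,1)$. Then both reach every $c\in(0,\epsilon\Gamma(\mathbf p)/2)$, with uniform noise on $[-e^{-cn},e^{-cn}]$ and with $\rho=e^{-cn}$ respectively.*

The proof is in Appendix A.1. For the median of constant data, the best exponent of either repair is $\epsilon/4$, while the ceiling is $\epsilon$. The gap widens with $m$ because Lebesgue measure on $O$ charges separately for each coordinate, even when all of them estimate the same atom.

## 4 One-sided discounting, with guarantees

### 4.1 Splitting the budget unevenly

A substitution raises one count and lowers another. The Laplace mechanism spends $\epsilon/2$ on each change. To attain the ceiling, an additional copy of $x$ must multiply the output density near $x$ by almost $e^\epsilon$. We therefore give almost the whole budget to increases.

A *tally* assigns to each multiset $\mathbf X$ of at most $n$ records a finitely supported vector $g_{\mathbf X}$ of nonnegative integers. We require that $g_\emptyset=0$, and that adding a record either leaves the vector unchanged or adds one to a single coordinate. The histogram $h_{\mathbf X}$ is a tally. A randomized map $\mathcal B$ on vectors of total mass at most $n$ is *$\kappa$-one-sided* if
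$$\mathbb P(\mathcal B(g+1_v)\in E)\le e^\kappa\,\mathbb P(\mathcal B(g)\in E)$$
for every $g$ of mass less than $n$, every coordinate $v$ and every event $E$. Nothing is required in the other direction. The *$\eta$-discount* of $g$ is
$$g^\downarrow(v)=(g(v)-G_v)_+,$$
where the $G_v$ are independent geometric variables with $\mathbb P(G_v\ge k)=e^{-\eta k}$ for $k=0,1,\dots$. In particular, $\mathbb P(G_v>t)\le e^{-\eta t}$ for real $t\ge0$.

**Lemma 1.** *If $g$ is a tally and $\mathcal B$ is $\kappa$-one-sided, then $\mathbf X\mapsto\mathcal B(g_{\mathbf X}^\downarrow)$ is $(\kappa+\eta)$-DP.*

*Proof.* Let $\nu_g$ be the law of $\mathcal B(g^\downarrow)$. For fixed discounts, $(g+1_v)^\downarrow$ equals $g^\downarrow$ or $g^\downarrow+1_v$. Conditionally on $G_v\ge1$, it has the law of $g^\downarrow$, because $G_v$ is memoryless. These two facts give
$$e^{-\eta}\nu_g\le\nu_{g+1_v}\le e^\kappa\nu_g.\tag{4.1}$$
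If $g$ is the tally of the $n-1$ records shared by neighbors $\mathbf X$ and $\mathbf Y$, then $\nu_{g_{\mathbf X}}\le e^\kappa\nu_g\le e^{\kappa+\eta}\nu_{g_{\mathbf Y}}$. ∎

One-sided privacy was studied as a relaxation of DP in [14]. Random deletions are combined with geometric dummy counts in [16]. We use related ingredients to obtain ordinary DP with an arbitrary split of the budget.

**Example 1 (jittering the distinct values).** For each $x$ in the support of $h$, draw $U_x$ uniformly on $[0,1]$ and set
$$\tilde x=x+e^{-\kappa h(x)}(U_x-x).$$
Pad the list to $n$ points with independent uniform variables, and sort it.

This map is $\kappa$-one-sided. Indeed, adding a copy of $x$ changes the law of one point, which is a padding point if $h(x)=0$. That law goes from uniform on an interval to uniform on a subinterval of relative length $e^{-\kappa}$.

Applied to $h^\downarrow_{\mathbf X}$, the map is therefore $(\kappa+\eta)$-DP. With probability at least $1-\beta$, every data value $x$ lies within
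$$\exp\big(-\kappa\,[h_{\mathbf X}(x)-\log(n/\beta)/\eta]\big)\tag{4.2}$$
of the list. The idea of a noise scale that changes by a bounded factor between neighbors goes back to smooth sensitivity [17].

### 4.2 Introducing the DiscountTree algorithm

A private list of candidates can be turned into quantile estimates at little cost, using the binary tree mechanism [5, 7]. The next lemma is standard, and we prove it in Appendix A.2.

**Lemma 2.** *Let $\mathcal C\subset[0,1]$ be a public set of $D$ points, and let $\sigma(x)$ be the point of $\mathcal C$ nearest to $x$, with ties broken to the left. There is a $\zeta$-DP mechanism with the following property. For $\tau\ge C\log^2(2nD)/\zeta$, with probability at least $1-1/n$, its output satisfies*
$$\sigma(X_{(\lceil np-\tau\rceil)})\le\hat q(p)\le\sigma(X_{(\lceil np+\tau\rceil)})\quad\text{for all }p\text{ with }\tau<np\le n-\tau.$$

Example 1 exploits only exact ties. To handle peaks as well, we use a tree whose splitting threshold grows with depth, an idea that we take from PrivTree [19]. Set
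$$\eta=\zeta=\frac{\epsilon}{\log n},\qquad\kappa=\epsilon-2\eta,\qquad W=\Big\lceil\frac{\log^3n}{\epsilon}\Big\rceil,\qquad B=\Big\lfloor\tfrac12e^{\kappa(W-2\log n/\eta)}\Big\rfloor.$$
The *cells* of depth $j$ are the $B^j$ intervals of the $B$-adic partition of $[0,1]$. The algorithm has four steps.

1. For each cell $v$ of depth $j\ge1$, let $g_{\mathbf X}(v)=\min\{W,(h_{\mathbf X}(v)-(j-1)W)_+\}$. Take the $\eta$-discount of this vector.
2. Mark each cell of depth $1\le j\le n$ independently, with probability $\min\{1,e^{\kappa g^\downarrow_{\mathbf X}(v)}/(2B)\}$.
3. Call the root *reached*, as well as every marked child of a reached cell. The unmarked children of reached cells are the *leaves*, and they partition $[0,1]$.
4. Apply Lemma 2 with $\mathcal C$ equal to the set of endpoints of the leaves.

### 4.3 General guarantees

**Theorem 3.** *There are absolute constants $n_0$ and $C$ such that the following holds for $n\ge n_0$ and $\epsilon\le1$. DiscountTree is $\epsilon$-DP. Let*
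$$\tau=\frac{C\log^7n}{\epsilon},\qquad\epsilon'=\epsilon\Big(1-\frac5{\log n}\Big),\qquad I_p=[X_{(\lceil np-\tau\rceil)},X_{(\lceil np+\tau\rceil)}].$$
*For every dataset, with probability at least $1-3/n$,*
$$\operatorname{dist}(\hat q(p),I_p)\le\min\Big\{\frac1n,\ \max\big(|I|,\,e^{-\epsilon'h_{\mathbf X}(I)}\big)\Big\}$$
*simultaneously for all $p$ with $\tau<np\le n-\tau$ and all closed intervals $I$ with $I_p\subseteq I\subseteq[0,1]$.*

The proof is in Appendix A.3. A quantile well inside a peak of $N$ records is thus located to within the width of the peak or $e^{-(1-o(1))\epsilon N}$, whichever is larger, up to a factor of two.

**Corollary 4.** *Fix $\epsilon\le1$, a distribution on $[0,1]$ and $p\in(0,1)$. Let $q=F^{-1}(p)$.*

1. *If $F(q^-)<p<F(q)$, then $\hat q(p)$ has exponent at least $\epsilon\,(F(q)-F(q^-))$.*
2. *If $F'(q)$ exists and is positive, then $\sqrt n(\hat q(p)-q)$ converges in law to $\mathcal N(0,p(1-p)/F'(q)^2)$.*

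*Proof.* In the first case, $I_p=\{q\}$ with probability tending to one. Take $I=\{q\}$ and apply the law of large numbers to $h_{\mathbf X}(q)$.

In the second case, every order statistic of rank $np+o(\sqrt n)$ has the stated limit law [18, Chapter 21]. Up to $1/n$, the estimate lies between two such order statistics. ∎

By Proposition 1, this exponent cannot be improved except on a null set of atom locations. It depends neither on the number of quantiles released nor on the position of $p$ inside the jump.

## 5 The price of many atoms

To first order, then, atoms of fixed mass do not compete for the budget. Yet optimizing the split in (4.2) leaves a loss of about $2\sqrt{\epsilon N\log n}$ for a value of multiplicity $N$. We now show that this loss is unavoidable when atoms can be numerous.

Consider mechanisms that output a finite union of intervals $S\subseteq[0,1]$. Let $\Theta(n,N,\epsilon)$ be the infimum of the $\theta$ for which some $\epsilon$-DP mechanism satisfies, on every dataset,
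$$\mathbb P\big(|S|\le\theta\text{ and }S\text{ contains every }x\text{ with }h_{\mathbf X}(x)\ge N\big)\ge\tfrac12.\tag{5.1}$$

**Theorem 5.** *For all integers $1\le N\le n$ and all $0<\epsilon\le1$,*
$$\left|\sqrt{\log\frac1{\Theta(n,N,\epsilon)}}-\Big(\sqrt{\epsilon N}-\sqrt{\log\frac nN}\Big)_+\right|\le C\sqrt{\log(2+\epsilon N)}.$$

The proof is in Appendix A.4. For comparison, moving a single atom shows only that $\log(1/\Theta)\le\epsilon N+\log2$. Thresholding Laplace counts achieves about $\epsilon N/2-\log(n/N)$. A sum of two square roots also governs support recovery in Gaussian noise [4], where it comes from the Gaussian tail. Here no noise law is imposed.

The lower bound rests on the following idea. Suppose that values become visible to the mechanism at multiplicity $k$. We can build a visible atom from $k$ records taken out of other atoms, and each withdrawal of $N-k$ records makes one of those atoms invisible. The output then reveals both where the records went and where they came from. Counting the information per moved record suggests that
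$$\epsilon\ge\frac{\log(1/\theta)}{k}+\frac{\log(n/N)}{N-k}\ge\frac{\big(\sqrt{\log(1/\theta)}+\sqrt{\log(n/N)}\big)^2}{N}.$$
A general mechanism has no such threshold. The proof finds a substitute by planting a whole staircase of multiplicities in one dataset.

**Remark 1.** The cross term is caused by substitutions. If neighbors differ by adding or removing a record, with at most $n$ records in all, then (4.1) permits $\kappa=\eta=\epsilon$. The construction of Appendix A.4 then achieves $\log(1/\theta)\ge\epsilon N-\log(n/N)-O(1)$.

We draw two consequences, both proved in Appendix A.5. Call a rank $k$ *central* if $X_{(k)}$ has multiplicity at least $N$ and also occupies the ranks $k\pm\lfloor N/3\rfloor$.

**Corollary 6 (many quantiles).** *Fix $\epsilon\le1$, and let $\log^6n\le N=n^{o(1)}$. Let $r^*$ be the infimum of the $r$ for which some $\epsilon$-DP mechanism, on every dataset and with probability at least $1/2$, estimates all order statistics of central rank to within $r$. Then*
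$$\log(1/r^*)=\epsilon N-(2+o(1))\sqrt{\epsilon N\log n}.$$

**Corollary 7 (histograms).** *Fix $\epsilon\le1$ and $\gamma\ge1$, and let the records take values in a set of size $D=\lceil n^\gamma\rceil$. Let $\Delta^*$ be the infimum of the $\Delta$ for which some $\epsilon$-DP mechanism has $\|\hat h-h_{\mathbf X}\|_\infty\le\Delta$ with probability at least $1/2$ on every dataset. Then*
$$\Delta^*=(1+o(1))\,\frac{(\sqrt{\log D}+\sqrt{\log n})^2}{2\epsilon}.$$

The Laplace mechanism has error $(2+o(1))\log D/\epsilon$. It is therefore asymptotically optimal for $\gamma=1$ and suboptimal for every $\gamma>1$, by a factor that tends to $4$ as $\gamma$ grows.

## 6 Conclusion

Each copy of an atom divides the best achievable error by about $e^\epsilon$, and this can be attained at all quantiles inside atoms at once. Jittering the records and smoothing the utility both fall short of this rate. When atoms are numerous they compete for the budget, according to the square-root law of Theorem 5.

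Our results concern errors in probability. We have not determined the optimal expected error, which is also affected by rare failures. When $n/N$ is at most polynomial in $\epsilon N$, the remainder in Theorem 5 hides the second-order term, which remains open. We have not optimized the logarithmic factors in Theorem 3 or tested the algorithm at practical sample sizes.

## Appendix A. Omitted proofs

### A.1 Proof of Proposition 2

Constants in this proof may depend on $m$.

**Part 1.** Let $u$ be either utility, evaluated on an arbitrary dataset. We claim that if $\mathbf q'\in O$ is obtained from $\mathbf q\in O$ by decreasing the first $i$ coordinates, then
$$u(\mathbf q')\ge u(\mathbf q)-\lceil np_i\rceil.\tag{A.1}$$

For JointExp, $\sum_l\delta_l$ does not depend on $\mathbf q$. Hence $-u$ equals $\sum_l(\delta_l)_+$ up to an additive constant. The first $i$ terms always total at most $np_i$. Term $i+1$ does not increase, since its bin grows, and the later terms are unchanged.

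For smoothed IS, let $\mathbf Y$ attain the minimum defining $u(\mathbf q)$, and put $\mathbf z=\mathcal Q(\mathbf Y)$. Set $z'_l=\min(q'_l,z_i)$ for $l\le i$, and $z'_l=z_l$ otherwise. For $l\le i$,
$$|z'_l-q'_l|=(q'_l-z_i)_+\le(q_l-z_l)_+,$$
so $\|\mathbf z'-\mathbf q'\|_2\le\rho$. For each $l\le i$, replace the records of $\mathbf Y$ with ranks in $(\lceil np_{l-1}\rceil,\lceil np_l\rceil]$ by $z'_l$. This takes at most $\lceil np_i\rceil$ substitutions and produces the quantiles $\mathbf z'$. This proves (A.1).

Let $\mathbf q^*$ be the target, and let $r\le q_1^*/2$. If $\|\mathbf q-\mathbf q^*\|_\infty\le r$, then (A.1) applies when we replace the first $i$ coordinates by any nondecreasing vector in $[0,q_1^*/2]^i$. Those vectors have volume $(q_1^*/2)^i/i!$. Integrating over the first $i$ coordinates, with the others fixed, gives
$$\mathbb P(\|\hat{\mathbf q}-\mathbf q^*\|_\infty\le r)\le i!\,(4r/q_1^*)^i\,e^{\epsilon\lceil np_i\rceil/2}.$$
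This holds for every input, so it also holds after averaging over the sample and the jitter. With $r=e^{-cn}$, the bound tends to zero whenever $c>\epsilon p_i/(2i)$.

In the same way, increasing the coordinates $i,\dots,m$ costs at most $n(1-p_i)+1$ in utility. This rules out $c>\epsilon(1-p_i)/(2(m+1-i))$.

**Part 2.** Put $\alpha=e^{-cn}$. Let $O_{i,j}$ be the set of outputs with exactly $i$ coordinates below $x-\alpha$ and exactly $j$ above $x+\alpha$. Its volume is at most $C\alpha^{m-i-j}$. On this set, both utilities satisfy
$$-u\ge np_i+n(1-p_{m+1-j})\ge n(i+j)\Gamma(\mathbf p).$$
For HSJointExp, this holds because the first $i$ and last $j$ bins are empty. For smoothed IS, any admissible $\mathbf Y$ has at least $np_i$ records below $x$ and at least $n(1-p_{m+1-j})$ above it.

We next bound the normalizing constants. For smoothed IS, $u=0$ on the part of $O$ within Euclidean distance $\alpha$ of $(x,\dots,x)$, which has volume at least $\alpha^m/C$. For HSJointExp, consider the cube of side $\alpha/n$ centered at $(x+\alpha(2p_l-1))_{1\le l\le m}$. By the Glivenko–Cantelli theorem, $-u=o_{\mathbb P}(n)$ uniformly on this cube. In both cases the normalizing constant is at least $\alpha^me^{-o_{\mathbb P}(n)}$.

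Conditionally on the jitter, $O_{i,j}$ therefore has probability at most
$$\exp\big(-n(i+j)(\epsilon\Gamma(\mathbf p)/2-c)+o_{\mathbb P}(n)\big).$$
This tends to zero in probability whenever $i+j\ge1$. ∎

### A.2 Proof of Lemma 2

Order the candidates as $c_1<\dots<c_D$, and let $R(i)$ count the records $x$ with $\sigma(x)\le c_i$. Put $R(0)=0$. Build a binary tree with $H=\lceil\log_2D\rceil+1$ levels on the candidates. Add independent Laplace noise of scale $s=2H/\zeta$ to the count at each node. A substitution changes at most two counts per level, each by one, so this is $\zeta$-DP.

Each $R(i)$ is a sum of at most $H$ node counts. Let $\hat R(i)$ be the corresponding noisy sum, with $\hat R(0)=0$ and $\hat R(D)=n$. Each noise variable $Z$ satisfies $\mathbb Ee^{Z/(2s)}=4/3$, so
$$\mathbb P\big(|\hat R(i)-R(i)|>2s(H+\log(2nD))\big)\le\frac1{nD}.$$
With probability at least $1-1/n$, all the errors are thus at most $\tau$.

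Given $p$, find by bisection an index $i$ with $\hat R(i-1)<np\le\hat R(i)$, and output $c_i$. Then $R(i)\ge np-\tau$ and $R(i-1)<np+\tau$. Since $\sigma$ is nondecreasing, these are the claimed inequalities. ∎

### A.3 Proof of Theorem 3

**Privacy.** Adding a record increases $g(v)$, for $v$ of depth $j$, exactly when the record falls in $v$ and the previous count satisfies $(j-1)W\le h(v)<jW$. In that case, every cell $v'\subset v$ of depth $j'>j$ has
$$h(v')\le h(v)<jW\le(j'-1)W,$$
so $g(v')$ does not increase. The cells containing a given record are nested. Hence at most one coordinate changes, and $g$ is a tally.

Step 2 is $\kappa$-one-sided. Raising one coordinate multiplies the probability of marking that cell by at most $e^\kappa$, and it does not increase the probability of leaving the cell unmarked. By Lemma 1, steps 1–3 are $(\kappa+\eta)$-DP. Step 4 adds $\zeta$, for a total of $\epsilon$.

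**Lengths of the leaves.** Since $\epsilon W\ge\log^3n$, for $n\ge n_0$ we have
$$\log B\ge\epsilon W(1-2/\log n)^2-\log4\ge\epsilon'W\ge\log n.$$
At most $n$ cells have $g_{\mathbf X}(v)>0$. With probability at least $1-1/n$, all of them have $G_v\le2\log n/\eta$.

On this event, a cell of depth $j$ with at least $jW$ records has $e^{\kappa g^\downarrow_{\mathbf X}(v)}\ge2B$, so it is marked. Every leaf $v$ of depth $j$ therefore holds fewer than $jW$ records, and
$$|v|=B^{-j}\le\min\{1/n,\ e^{-\epsilon'h_{\mathbf X}(v)}\}.$$

Now let $I\subseteq[0,1]$ be a closed interval and let $x\in I$. If $I$ contains a candidate, then $|\sigma(x)-x|\le|I|$. Otherwise $I$ lies in one leaf, which holds at least $h_{\mathbf X}(I)$ records. In both cases,
$$|\sigma(x)-x|\le\min\big\{1/n,\ \max(|I|,e^{-\epsilon'h_{\mathbf X}(I)})\big\}.\tag{A.2}$$

**Number of candidates.** Every reached cell descends from the root, or from a cell with $g_{\mathbf X}>0$, through a possibly empty chain of marked cells with $g_{\mathbf X}=0$. Each cell with $g_{\mathbf X}=0$ is marked independently, with probability at most $1/(2B)$. The expected number of reached cells is therefore at most
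$$(n+1)\sum_{i\ge0}2^{-i}=2(n+1).$$
By Markov's inequality, with probability at least $1-1/n$ there are $D\le2n(n+1)B+1$ candidates. Since $\log B\le\epsilon W\le\log^3n+1$, this gives $\log(2nD)=O(\log^3n)$.

Lemma 2 now applies with $\tau=C\log^7n/\epsilon$. Using (A.2) at the two endpoints of $I_p$ finishes the proof. ∎

### A.4 Proof of Theorem 5

Write $A=\epsilon N$ and $K=n/N$.

**Construction.** Let $b=\log(4K)$ and $a=(\sqrt A-\sqrt b)_+^2$. We show that
$$\Theta\le\min\{1,8e^{-a}\},\tag{A.3}$$
which gives one side of the theorem. Taking $S=[0,1]$ shows that $\Theta\le1$, so we may assume $a>0$. Set
$$\eta=\epsilon\sqrt{b/A},\qquad\kappa=\epsilon\sqrt{a/A}.$$
Then $\kappa+\eta=\epsilon$ and $\kappa(N-b/\eta)=a$.

Divide $[0,1]$ into $\lceil ne^a\rceil$ equal cells, and let $g$ be the tally of cell counts. Put each cell $v$ in $S$ independently, with probability $\min\{1,e^{\kappa g^\downarrow(v)-a}\}$. As in Appendix A.3, this selection is $\kappa$-one-sided, so the mechanism is $\epsilon$-DP.

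At most $K$ cells hold $N$ records or more. With probability at least $3/4$, all of them have $G_v\le b/\eta$, and then they all belong to $S$. The nonempty cells have total length at most $e^{-a}$, and each empty cell is selected with probability $e^{-a}$. Thus $\mathbb E|S|\le2e^{-a}$, and $|S|\le8e^{-a}$ with probability at least $3/4$. This proves (A.3).

**Converse, with few atoms.** Consider an $\epsilon$-DP mechanism satisfying (5.1). Place $N$ records at a uniformly random point and the others at $0$. Comparing with the all-zero dataset by (2.1) gives
$$\tfrac12\le e^A\theta.\tag{A.4}$$
Define
$$\ell=\lceil1/\epsilon\rceil,\qquad J=\lceil N/\ell\rceil,\qquad M=J+1.$$
Then $M\le A+2$ and $\epsilon\ell M\le A+4$.

If $A<1$ or $K<8M^2$, then $\min(A,\log K)\le C\log(2+A)$, and (A.4) already gives the other side of the theorem. From now on, assume that $A\ge1$ and $K\ge8M^2$. Then $\ell\le N\le J\ell\le2N$, and the integer $L=\lfloor K/2\rfloor-M^2$ is at least $K/4$.

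**The staircase.** Draw $L+M^2$ independent uniform locations in $[0,1]$, and form a dataset $\mathbf X$ as follows.

- Each of $L$ *reserve* locations receives $J\ell$ records.
- For each *level* $j=0,\dots,J$, each of $M$ locations receives $j\ell$ records.
- All remaining records are placed at $0$.

This is possible because $(L+M^2)J\ell\le n$.

Call level $j$ *visible* if at least $M-j$ of its locations lie in $S$. On the event in (5.1), all reserve locations lie in $S$ and level $J$ is visible. Let $t$ be the first visible level, and put $s=M-t\ge1$. At least $s$ locations of level $t$ lie in $S$. If $t\ge1$, then at most $M-t$ locations of level $t-1$ lie in $S$, so at least $t$ of them lie outside it.

The event in (5.1) is therefore covered by events $E_{t,\mathcal I,\mathcal T}$ of the following form. Here $0\le t\le J$, $\mathcal I$ is a set of $s=M-t$ indices of level $t$, and $\mathcal T$ is a set of $t$ indices of level $t-1$, which is empty when $t=0$. The event $E_{t,\mathcal I,\mathcal T}$ requires that:

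(i) $|S|\le\theta$, and every location indexed by $\mathcal I$ lies in $S$;

(ii) every reserve location lies in $S$, and no location indexed by $\mathcal T$ does.

**Moving the records.** Fix $t$, $\mathcal I$ and $\mathcal T$. The locations in $\mathcal I$ hold $st\ell$ records in total. Each of the $t$ locations in $\mathcal T$ needs $(J-t+1)\ell=s\ell$ more records to reach $J\ell$. Hence $st\ell$ substitutions empty the locations in $\mathcal I$ and raise those in $\mathcal T$ to exactly $J\ell$ records.

Call the resulting dataset $\mathbf Y$. Let $\mathbb P'$ be the joint law of the locations and of the output on $\mathbf Y$. Applying (2.1) for fixed locations and averaging gives
$$\mathbb P(E_{t,\mathcal I,\mathcal T})\le e^{\epsilon\ell st}\,\mathbb P'(E_{t,\mathcal I,\mathcal T}).$$

The dataset $\mathbf Y$ does not depend on the locations in $\mathcal I$. Under $\mathbb P'$, given $S$ and all the other locations, condition (i) thus has probability at most $\theta^s$.

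Moreover, $\mathbf Y$ is a symmetric function of the $L+t$ locations in the reserve and in $\mathcal T$. Every $t$-subset of these indices is therefore equally likely to be exactly the set missed by $S$. So condition (ii) has probability at most $\binom{L+t}{t}^{-1}\le t!/L^t$.

There are at most $M^s\cdot M^t/t!$ choices of $(\mathcal I,\mathcal T)$. A union bound gives
$$\frac12\le\sum_{t=0}^{J}e^{\epsilon\ell st}(M\theta)^s(M/L)^t,\qquad s=M-t.$$

**Extracting the bound.** One of these $M$ terms is at least $1/(2M)\ge2^{-M}=2^{-s-t}$. Put
$$a'=\log\frac1{2M\theta},\qquad b'=\log\frac L{2M}\ge\log\frac K{8M}>0.$$
For that term, $\epsilon\ell st\ge sa'+tb'$. If $a'>0$, this forces $t\ge1$, and the Cauchy–Schwarz inequality gives
$$\epsilon\ell\ge\frac{a'}t+\frac{b'}s\ge\frac{(\sqrt{a'}+\sqrt{b'})^2}{M}.$$
We have shown that
$$a'\le0\qquad\text{or}\qquad\sqrt{a'}+\sqrt{b'}\le\sqrt{A+4}.\tag{A.5}$$
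In either case, for $\theta\le1$,
$$\sqrt{\log(1/\theta)}\le\big(\sqrt A-\sqrt{\log K}\big)_++2+\sqrt{\log(8M)}+\sqrt{\log(2M)}.$$
Since $M\le A+2$, the theorem follows. ∎

### A.5 Proofs of Corollaries 6 and 7

**Corollary 6.** Every value of multiplicity at least $N$ occupies a central rank. The $r$-neighborhood of the $n$ estimates therefore satisfies (5.1) with $\theta=2nr$. Since $N=n^{o(1)}$, Theorem 5 gives
$$\log(1/r^*)\le\log(2n)+\big(\sqrt{\epsilon N}-(1-o(1))\sqrt{\log n}\big)^2=\epsilon N-(2-o(1))\sqrt{\epsilon N\log n}.$$

For the other direction, apply Lemma 2 to the list of Example 1, with
$$\beta=\tfrac14,\qquad\eta=\sqrt{\epsilon\log n/N},\qquad\zeta=\log^3n/N,\qquad\kappa=\epsilon-\eta-\zeta.$$
For large $n$ we may take $\tau=N/4$. With probability at least $3/4-1/n$, the estimate at every central rank $k$ is then $\sigma(X_{(k)})$, and (4.2) holds. Finally,
$$\kappa\Big(N-\frac{\log(4n)}\eta\Big)\ge\epsilon N-\eta N-\zeta N-\frac{\epsilon\log(4n)}\eta=\epsilon N-(2+o(1))\sqrt{\epsilon N\log n}.\qquad∎$$

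**Corollary 7.** Let $\mathcal B$ add to each count an independent geometric variable $G'$ with $\mathbb P(G'\ge k)=e^{-\kappa k}$. This map is $\kappa$-one-sided. At most $n$ counts are affected by the discount. With probability at least $1/2$, every coordinate of $\mathcal B(h^\downarrow_{\mathbf X})-h_{\mathbf X}$ therefore lies in
$$\big[-\log(4n)/\eta,\ \log(4D)/\kappa\big].$$
Subtract the midpoint of this interval from the output, and optimize over $\kappa+\eta=\epsilon$. This gives
$$2\epsilon\Delta^*\le\big(\sqrt{\log(4D)}+\sqrt{\log(4n)}\big)^2.$$

Conversely, take a mechanism with error $\Delta$. By the upper bound just proved, we may assume $\Delta=O(\log n)$. Set
$$S=\{x:\hat h(x)>\Delta\},\qquad N=\lfloor2\Delta\rfloor+2\lceil1/\epsilon\rceil.$$
With probability at least $1/2$, the set $S$ contains every value of multiplicity at least $N$ and no value absent from the data. For large $n$, the conditions $A\ge1$ and $K\ge8M^2$ of Appendix A.4 hold.

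We repeat the staircase argument with two changes. First, the remaining records are placed at a fixed value $x_0$, and the $L+M^2\le n/4$ locations are drawn without replacement from the other values. Second, in condition (i), the requirement $|S|\le\theta$ is replaced by the requirement that $S$ contain nothing but drawn locations and possibly $x_0$.

Under $\mathbb P'$, given $S$ and the other locations, the locations in $\mathcal I$ form a uniform $s$-subset of at least $D/2$ values. Condition (i) allows at most one such subset, so it has probability at most $(2s/D)^s\le(2M/D)^s$. The bound for condition (ii) is unchanged. Hence (A.5) holds with $\theta=2M/D$.

Now $a'=\log D-O(\log\log n)$, $b'=\log n-O(\log\log n)$ and $A=2\epsilon\Delta+O(1)$. Therefore
$$2\epsilon\Delta\ge(1-o(1))\big(\sqrt{\log D}+\sqrt{\log n}\big)^2.\qquad∎$$
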